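\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A short proof of the existence condition of fair zero-determinant strategies in the periodic prisoner's dilemma game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fair zero-determinant (ZD) strategy is a memory-one strategy with which one player forces the long-run average payoffs of two players to coincide.
The periodic prisoner's dilemma game is a stochastic game in which two players exchange their roles in an asymmetric $2\times 2$ game after every round.
Nakamura and Ueda determined when fair ZD strategies exist in this game, through a case analysis on the signs of unknown coefficients.
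Here, we give a short, self-contained proof of their theorem without this case analysis.
Their condition says that a smallest entry and a largest entry of the $2\times 2$ matrix of payoff differences occupy opposite corners.
Necessity follows from two chains of inequalities, once the actions are sorted separately in each state.
For sufficiency, we take as coefficients the two extreme entries and the two column sums of the matrix.
The same inequalities describe all fair ZD strategies of the game.
\end{abstract}

\begin{keyword}
Zero-determinant strategies; Stochastic games; Periodic prisoner's dilemma; Payoff control
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
In a repeated game, a single player can sometimes impose a linear relation on the long-run payoffs, whatever the others do.
Press and Dyson discovered memory-one strategies with this ability in the prisoner's dilemma game and named them zero-determinant (ZD) strategies \cite{PreDys2012}.
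In a two-player game, a ZD strategy is called fair if the imposed relation is equality of the payoffs \cite{HWTN2014}, and the best-known example is Tit-for-Tat (TFT).
For undiscounted repeated games with finitely many actions, Ueda characterized the stage games which admit ZD strategies \cite{Ued2022}.

In a stochastic game, the stage game varies with the state of an environment \cite{Sha1953}.
McAvoy and coworkers extended ZD strategies to this setting \cite{MMHet2025}.
One of their examples, in which two players exchange their roles after every round, is now known as the periodic prisoner's dilemma game.
Nakamura and Ueda found a necessary and sufficient condition for this game to admit a fair ZD strategy \cite[Theorem 2]{NakUed2026}.
Their proof, which is the only earlier one known to us, treats four sign patterns of two unknown coefficients and reduces a system of sixteen inequalities for each pattern.
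Vanishing coefficients are then handled separately, so that the argument has nine branches in total.

More recently, Ueda studied feedback strategies, which keep track of cumulative payoffs \cite{Ued2026}.
He wrote the payoff differences in the two states of the periodic prisoner's dilemma game as matrices $M$ and $-M^\mathsf{T}$, and proved that a feedback strategy can enforce fairness exactly when both $M$ and $-M$ have pure saddle points.
This condition is strictly weaker than the one for ZD strategies, which Section 3.5 of that paper quotes from Ref.~\cite{NakUed2026} for comparison.

In this paper, we give a short proof of the theorem of Nakamura and Ueda, including all boundary cases.
We borrow three ideas: turning the constraints on probabilities into inequalities for the coefficients \cite{NakUed2026}, looking at the actions with the largest and the smallest coefficient \cite{Ued2022}, and working with the matrix $M$ \cite{Ued2026}.
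No result of these papers is assumed.
The simplification comes from two further observations.
First, the existence condition says that a smallest entry and a largest entry of $M$ occupy opposite corners.
This property does not depend on the order of the rows or of the columns, so we may sort both, and no sign patterns remain.
Second, these two entries and the two column sums of $M$ are themselves admissible coefficients.
Checking this involves no division, so vanishing coefficients need no special treatment.

Section \ref{sec:model} describes the game.
Section \ref{sec:preliminaries} recalls ZD strategies and rewrites their definition as inequalities.
Section \ref{sec:results} contains the proof, followed by short derivations of all fair ZD strategies and of the condition for TFT to be one of them.
Section \ref{sec:conclusion} comments on the scope of the argument.

\section{Model}
\label{sec:model}
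We use the setting and the notation of Ref.~\cite{NakUed2026}.
In each round, players 1 and 2 simultaneously choose actions from $\{C,D\}$, and $\bm{a}=(a_1,a_2)$ denotes the action profile.
The environment starts in one of two states $\sigma_1,\sigma_2$ with equal probability, and switches its state after every round.
Thus its transition probability is $T_\mathrm{E}(\sigma|\bm{a}',\sigma')=1-\delta_{\sigma,\sigma'}$, where $\delta_{\sigma,\sigma'}$ is the Kronecker delta.
Table \ref{table:payoffs} lists the one-shot payoffs $s_j(\bm{a},\sigma)$.
There is no discounting: the payoff of player $j$ in the whole game is the long-run time average of the expectation of $s_j$.
\begin{table}[tb]
 \centering
 \caption{One-shot payoffs $s_1,s_2$ in the two states. The action of player 1 is shown on the left.}
 \label{table:payoffs}
 \begin{tabular}{|c|cc|} \hline
  $\sigma_1$ & $C$ & $D$ \\ \hline
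  $C$ & $R^{(1)}, R^{(2)}$ & $S^{(1)}, T^{(2)}$ \\
  $D$ & $T^{(1)}, S^{(2)}$ & $P^{(1)}, P^{(2)}$ \\ \hline
 \end{tabular}
 \quad
 \begin{tabular}{|c|cc|} \hline
  $\sigma_2$ & $C$ & $D$ \\ \hline
  $C$ & $R^{(2)}, R^{(1)}$ & $S^{(2)}, T^{(1)}$ \\
  $D$ & $T^{(2)}, S^{(1)}$ & $P^{(2)}, P^{(1)}$ \\ \hline
 \end{tabular}
\end{table}

For $X\in\{R,S,T,P\}$, let $\bar{X}:=(X^{(1)}+X^{(2)})/2$ and $\delta_X:=(X^{(1)}-X^{(2)})/2$.
The game is a \emph{periodic prisoner's dilemma game} if $\bar{T}>\bar{R}>\bar{P}>\bar{S}$ and $2\bar{R}>\bar{T}+\bar{S}$, which we assume below.
The four numbers $\delta_X$ are unrestricted.

Let $B:=s_1-s_2$ and
\begin{align}
 D_1 := \bar{S}-\bar{T}+\delta_S+\delta_T, \qquad D_2 := \bar{T}-\bar{S}+\delta_S+\delta_T.
\end{align}
As in Ref.~\cite{Ued2026}, we collect the payoff differences in the matrix
\begin{align}
 M = \begin{pmatrix} M_{CC} & M_{CD} \\ M_{DC} & M_{DD} \end{pmatrix}
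 := \begin{pmatrix} 2\delta_R & D_1 \\ D_2 & 2\delta_P \end{pmatrix}.
\end{align}
Table \ref{table:payoffs} gives
\begin{align}
 B(a,b,\sigma_1) = M_{ab}, \qquad B(b,a,\sigma_2) = -M_{ab} \qquad (\forall a,b).
 \label{eq:swap}
\end{align}
That is, player 1 selects a row of $M$ in state $\sigma_1$ and a column of $M$ in state $\sigma_2$.
Because $\bar{T}>\bar{S}$, we have $D_1<D_2$, and in particular $B$ is not identically zero.

\section{Preliminaries}
\label{sec:preliminaries}
A \emph{memory-one strategy} of player 1 prescribes a probability distribution $T_1(\cdot|\sigma,\bm{a}',\sigma')$ on $\{C,D\}$ for each current state $\sigma$, last action profile $\bm{a}'$, and last state $\sigma'$.
\begin{definition}[\cite{MMHet2025,NakUed2026}]
\label{def:ZD}
A memory-one strategy of player 1 is a \emph{fair ZD strategy} if there are real coefficients $c_{a_1,\sigma}$ such that
\begin{align}
 \sum_{a_1,\sigma} c_{a_1,\sigma} \left[ T_1(a_1|\sigma,\bm{a}',\sigma')\, T_\mathrm{E}(\sigma|\bm{a}',\sigma') - \delta_{a_1,a_1'}\delta_{\sigma,\sigma'} \right] = B(\bm{a}',\sigma')
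 \label{eq:ZD}
\end{align}
for all $\bm{a}'$ and $\sigma'$.
\end{definition}
The left-hand side is the expected change of $c_{a_1,\sigma}$ from one round to the next.
These changes telescope, so the time average of the expectation of $B$ tends to zero against every opponent.
This standard fact \cite{Aki2016,MMHet2025} explains the word ``fair''.

We write $x_a:=c_{a,\sigma_1}$ and $y_b:=c_{b,\sigma_2}$, so that $x$ is indexed by the rows of $M$ and $y$ by its columns.
We also write $p_{ab}:=T_1(\cdot|\sigma_2,a,b,\sigma_1)$ and $q_{ab}:=T_1(\cdot|\sigma_1,b,a,\sigma_2)$.
By Eq.~(\ref{eq:swap}), the eight equations (\ref{eq:ZD}) read
\begin{align}
 \sum_{b'} p_{ab}(b')\,y_{b'} = x_a+M_{ab}, \qquad \sum_{a'} q_{ab}(a')\,x_{a'} = y_b-M_{ab} \qquad (\forall a,b).
 \label{eq:average}
\end{align}

A \emph{labeling} gives the names $0$ and $1$ to the two rows of $M$ and, independently, to its two columns.
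For example, $C$ may be row $1$ and column $0$.
Once a labeling is chosen, the indices $a$ and $b$ run over $\{0,1\}$.
\begin{lemma}
\label{lem:interval}
Real numbers $x_a$, $y_b$ are the coefficients of some fair ZD strategy if and only if, for some labeling,
\begin{align}
 y_0 \leq x_a+M_{ab} \leq y_1, \qquad x_0 \leq y_b-M_{ab} \leq x_1 \qquad (\forall a,b).
 \label{eq:interval}
\end{align}
\end{lemma}
\begin{proof}
Each equation in (\ref{eq:average}) contains its own probability distribution, which appears in no other equation.
The weighted averages of two numbers fill the closed interval between them.
Hence Eq.~(\ref{eq:average}) can be solved exactly when every $x_a+M_{ab}$ lies between the two values of $y$ and every $y_b-M_{ab}$ lies between the two values of $x$.
With a labeling such that $x_0\leq x_1$ and $y_0\leq y_1$, this is Eq.~(\ref{eq:interval}).
\end{proof}

\section{Results}
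\label{sec:results}

\subsection{A short proof of the existence condition}
\label{subsec:main}
We now prove the main theorem of Ref.~\cite{NakUed2026}, which is Theorem 2 there.
\begin{theorem}[Nakamura and Ueda]
\label{thm:main}
In the periodic prisoner's dilemma game, player 1 has a fair ZD strategy if and only if
\begin{align}
 D_1 \leq 2\min\{\delta_R,\delta_P\} \quad\text{and}\quad D_2 \geq 2\max\{\delta_R,\delta_P\},
 \label{eq:cond1}
\end{align}
or
\begin{align}
 D_1 \geq 2\min\{\delta_R,\delta_P\} \quad\text{and}\quad D_2 \leq 2\max\{\delta_R,\delta_P\}.
 \label{eq:cond2}
\end{align}
\end{theorem}
The plan is to merge the two conditions into one ordering of the entries of $M$, and then to show that this ordering holds exactly when Eq.~(\ref{eq:interval}) has a solution.

\begin{proof}
Since $D_1<D_2$, the condition (\ref{eq:cond1}) says that the diagonal entries of $M$ lie between the off-diagonal entries, and the condition (\ref{eq:cond2}) says that the off-diagonal entries lie between the diagonal entries.
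Thus one of them holds if and only if a smallest entry and a largest entry occupy opposite corners, that is, if and only if some labeling satisfies
\begin{align}
 M_{10} \leq M_{00} \leq M_{01}, \qquad M_{10} \leq M_{11} \leq M_{01}.
 \label{eq:corner}
\end{align}

(Necessity.)
If a fair ZD strategy exists, Lemma \ref{lem:interval} gives Eq.~(\ref{eq:interval}) for some labeling.
The lower bounds for $y_0-M_{a0}$ and $x_0+M_{0b}$, and the upper bounds for $x_1+M_{1b}$ and $y_1-M_{a1}$, are
\begin{align}
 M_{a0} \leq y_0-x_0 \leq M_{0b}, \qquad M_{1b} \leq y_1-x_1 \leq M_{a1} \qquad (\forall a,b).
 \label{eq:chains}
\end{align}
Setting $(a,b)=(1,0)$ and $(a,b)=(0,1)$, we obtain Eq.~(\ref{eq:corner}).

(Sufficiency.)
Given Eq.~(\ref{eq:corner}), let $x$ consist of the two extreme entries and $y$ of the two column sums:
\begin{align}
 x_0 := M_{10}, \qquad x_1 := M_{01}, \qquad y_b := M_{0b}+M_{1b}.
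 \label{eq:choice}
\end{align}
Then $y_b-M_{ab}$ is an entry of $M$, so it lies in $[x_0,x_1]$.
The number $x_a+M_{ab}$ equals $y_b$ for $a=b$ and $M_{10}+M_{01}$ for $a\neq b$, so it lies in $[y_0,y_1]$ because
\begin{align}
 y_0 = M_{10}+M_{00} \leq M_{10}+M_{01} \leq M_{11}+M_{01} = y_1.
\end{align}
Hence Eq.~(\ref{eq:interval}) holds, and Lemma \ref{lem:interval} provides a fair ZD strategy.
\end{proof}

The inequalities in the proof have interpretations which appear in earlier work.
Equation (\ref{eq:corner}) says that each player has a weakly dominant action in the zero-sum game $M$.
Nakamura and Ueda noticed this dominance after their proof and offered it as intuition \cite{NakUed2026}.
Equation (\ref{eq:chains}) shows that $(0,0)$ is a pure saddle point of $M$ and $(1,1)$ is one of $-M$.
These are the two saddle points in Ueda's criterion for feedback strategies \cite[Proposition 1]{Ued2026}, and here they must also lie in different rows and different columns.
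The gap between the two classes of strategies is discussed in Section 3.6 of Ref.~\cite{Ued2026}, and we claim no novelty for this interpretation.

\subsection{Explicit form of fair ZD strategies}
The original proof also lists the fair ZD strategies.
This list is not part of Theorem \ref{thm:main}, but it can be read off from the same inequalities.
\begin{proposition}
\label{prop:all}
For a given labeling, Eq.~(\ref{eq:interval}) holds if and only if Eq.~(\ref{eq:corner}) holds and
\begin{gather}
 y_0 = x_0+M_{00}, \qquad y_1 = x_1+M_{11}, \label{eq:all1} \\
 x_1-x_0 \geq \max\{M_{00}-M_{10},\, M_{01}-M_{11}\}. \label{eq:all2}
\end{gather}
\end{proposition}
\begin{proof}
Eight of the sixteen inequalities (\ref{eq:interval}) form Eq.~(\ref{eq:chains}).
They imply Eq.~(\ref{eq:corner}) as above, and Eq.~(\ref{eq:all1}) on setting $a=b=0$ and $a=b=1$.
Conversely, Eqs.~(\ref{eq:corner}) and (\ref{eq:all1}) imply Eq.~(\ref{eq:chains}).
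The other eight inequalities are
\begin{align}
 y_0-x_1 \leq \min\{M_{1b},M_{a0}\}, \qquad \max\{M_{0b},M_{a1}\} \leq y_1-x_0 \qquad (\forall a,b).
\end{align}
Under Eq.~(\ref{eq:corner}), they reduce to $y_0-x_1\leq M_{10}$ and $M_{01}\leq y_1-x_0$.
Substitution of Eq.~(\ref{eq:all1}) turns these into Eq.~(\ref{eq:all2}).
\end{proof}

By Lemma \ref{lem:interval}, all fair ZD strategies are obtained by choosing a labeling and coefficients as in Proposition \ref{prop:all} and solving Eq.~(\ref{eq:average}):
\begin{align}
 p_{ab}(1) = \frac{x_a+M_{ab}-y_0}{y_1-y_0}, \qquad q_{ab}(1) = \frac{y_b-M_{ab}-x_0}{x_1-x_0}.
 \label{eq:strategy}
\end{align}
If a denominator vanishes, then so does the numerator by Eq.~(\ref{eq:interval}), and the corresponding probability is arbitrary.

As an illustration, take $(\bar{R},\bar{S},\bar{T},\bar{P})=(3,0,5,1)$ and $(\delta_R,\delta_S,\delta_T,\delta_P)=(2,1,1,1)$, one of the parameter sets of Ref.~\cite{NakUed2026}.
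Then
\begin{align}
 M=\begin{pmatrix} 4 & -3 \\ 7 & 2 \end{pmatrix},
\end{align}
and Eq.~(\ref{eq:corner}) holds when $C$ is both row $1$ and column $1$.
The choice (\ref{eq:choice}) is $(x_0,x_1)=(-3,7)$ and $(y_0,y_1)=(-1,11)$.
After the action profiles $(C,C)$, $(C,D)$, $(D,C)$, $(D,D)$, player 1 therefore cooperates with probabilities $1$, $5/12$, $5/12$, $0$ if the last state was $\sigma_1$, and with probabilities $1$, $7/10$, $1/2$, $0$ if it was $\sigma_2$.
If $\delta_R$ is raised to $4$, the extreme entries $8$ and $-3$ share a row, and no fair ZD strategy exists.

\subsection{The Tit-for-Tat strategy}
For completeness, we also derive Theorem 3 of Ref.~\cite{NakUed2026} from Eq.~(\ref{eq:average}).
The argument is essentially the original one, written in terms of $M$.
\begin{proposition}[Nakamura and Ueda]
\label{prop:TFT}
In the periodic prisoner's dilemma game, the strategy TFT, which copies the last action of the opponent, is a fair ZD strategy exactly when $\delta_R+\delta_P=\delta_S+\delta_T$.
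\end{proposition}
\begin{proof}
For TFT we have $p_{ab}(b)=q_{ab}(a)=1$, so both halves of Eq.~(\ref{eq:average}) become $M_{ab}=y_b-x_a$.
Such $x$ and $y$ exist exactly when the two rows of $M$ differ by a constant.
This means $2\delta_R-D_2=D_1-2\delta_P$, which is the stated condition.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}
We have reproved the existence condition of fair ZD strategies in the periodic prisoner's dilemma game, with necessity given by Eq.~(\ref{eq:chains}) and sufficiency by Eq.~(\ref{eq:choice}).
The four cases of the original proof correspond to the signs of $x_C-x_D$ and $y_C-y_D$.
They merge into one because the form of Eq.~(\ref{eq:average}) is unchanged when the rows or the columns of $M$ are exchanged.

Among the prisoner's dilemma inequalities we used only $\bar{T}>\bar{S}$, and only to see that $B$ is nonzero and to translate Eq.~(\ref{eq:corner}) into the original parameters.
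Therefore, for arbitrary payoffs in Table \ref{table:payoffs} with $M\neq 0$, a fair ZD strategy exists if and only if a smallest entry and a largest entry of $M$ occupy opposite corners.

On the other hand, the proof relies on Eq.~(\ref{eq:swap}), which expresses that $s_1-s_2$ changes its sign when the players exchange their roles.
It does not address equalizer or extortionate strategies, for which this symmetry generally fails.
Like the original theorem, it concerns memory-one strategies in the sense of Definition \ref{def:ZD}, without discounting.

\begin{thebibliography}{9}

\bibitem{PreDys2012}
W.~H. Press, F.~J. Dyson, Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent, Proceedings of the National Academy of Sciences 109 (2012) 10409--10413.

\bibitem{HWTN2014}
C.~Hilbe, B.~Wu, A.~Traulsen, M.~A. Nowak, Cooperation and control in multiplayer social dilemmas, Proceedings of the National Academy of Sciences 111 (2014) 16425--16430.

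\bibitem{Ued2022}
M.~Ueda, Necessary and sufficient condition for the existence of zero-determinant strategies in repeated games, Journal of the Physical Society of Japan 91 (2022) 084801.

\bibitem{Sha1953}
L.~S. Shapley, Stochastic games, Proceedings of the National Academy of Sciences 39 (1953) 1095--1100.

\bibitem{MMHet2025}
A.~McAvoy, U.~Madhushani Sehwag, C.~Hilbe, K.~Chatterjee, W.~Barfuss, Q.~Su, N.~E. Leonard, J.~B. Plotkin, Unilateral incentive alignment in two-agent stochastic games, Proceedings of the National Academy of Sciences 122 (2025) e2319927121.

\bibitem{NakUed2026}
K.~Nakamura, M.~Ueda, On the existence of fair zero-determinant strategies in the periodic prisoner's dilemma game, arXiv:2603.19641 (2026).

\bibitem{Ued2026}
M.~Ueda, Feedback autocratic strategies in stochastic games, arXiv:2610.36683 (2026).

\bibitem{Aki2016}
E.~Akin, The iterated prisoner's dilemma: good strategies and their dynamics, in: Ergodic Theory, Advances in Dynamical Systems, De Gruyter, 2016, pp.~77--107.

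\end{thebibliography}

\end{document}
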